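# Frames and numerical approximation: a geometric mean law for the regularization penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated SVD approximation of Adcock and Huybrechs recovers a function $f$ from $N$ inner products with frame elements. Its condition number is at most $1/\sqrt\epsilon$, and its error is at most $\|f-\mathcal T_Nz\|+\sqrt\epsilon\|z\|$ for every coefficient vector $z$. We study which weighted penalties $\|Wz\|$ can replace $\sqrt\epsilon\|z\|$. For any linearly independent frame, we give a linear correction of the truncated SVD that attains, up to constant factors, every penalty attainable by a Lipschitz method from the same data.

For Fourier frames, with weights that are a nondecreasing function of the scaled frequency, we show that the condition number is governed by the geometric mean $e^{-\ell}$ of the weights. On $C^1$ domains in any dimension, and for large $N$, the best possible condition number is $\exp(\ell+O((1+\ell)^{1/3}))$. On Lipschitz domains the same lower bound holds, and $\exp(C(1+\ell))$ suffices for every $N$. In particular, given the exact Gram matrix, a single linear method with bounded condition number converges spectrally on any Lipschitz domain, without oversampling and without a limiting accuracy.

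**Keywords** frames, function approximation, ill-conditioning, singular value decomposition, logarithmic integral

**AMS subject classifications** 42C15, 41A17, 65F22, 65T40

## 1 Introduction

Approximation in a redundant frame leads to ill-conditioned linear systems. Adcock and Huybrechs [1] showed that regularization makes these systems usable, at the price of a term in the error that penalizes the size of the coefficients. This paper determines how far that term can be reduced without changing the data or the condition number.

### 1.1 Regularized projections

Let $\{\phi_k\}$ be a frame for a Hilbert space $\mathrm H$, let $I_N$ be a set of $N$ indices, and write $\mathcal T_Nz=\sum_{k\in I_N}z_k\phi_k$. The data are $y=\mathcal T_N^*f$ and the Gram matrix is $G_N=\mathcal T_N^*\mathcal T_N$. Solving $G_Nx=y$ with all singular values $\le\epsilon$ discarded gives an approximation $\mathcal P_N^\epsilon f$. The main theorem of [1] states that

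$$\|f-\mathcal P^\epsilon_Nf\|\le\inf\{\|f-\mathcal T_Nz\|+\sqrt\epsilon\,\|z\|:z\in\mathbb C^N\}.\tag{1.1}$$

The map $y\mapsto\mathcal P_N^\epsilon f$ has absolute condition number at most $1/\sqrt\epsilon$.

### 1.2 Motivations

The penalty in (1.1) treats all coefficients alike. Since $\|z\|$ cannot be small unless $\mathcal T_Nz$ is, the bound stalls at order $\sqrt\epsilon$, however smooth $f$ may be. Lowering this level raises the bound on the condition number by the same factor.

A smooth function, however, has representations dominated by their first coefficients. We would therefore like a penalty $\|Wz\|$ that is much smaller on those coefficients. A direct application of (1.1) achieves this with a condition number equal to the reciprocal of the smallest weight. We shall see that the true cost can be far lower.

### 1.3 Overview and main results

In §3 we define an approximation $\mathcal P_N^{\epsilon,W}f$ by adding to $\mathcal P_N^\epsilon f$ a correction in the discarded singular directions. Theorem 3.1 bounds its error and condition number for any linearly independent frame, and contains (1.1) as a limiting case. Theorem 3.2 shows that no Lipschitz method does better by more than constant factors. When a certain constant $\mu$ is at most one, the bounds read

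$$\|f-\mathcal P^{\epsilon,W}_Nf\|\le\inf\{\sqrt2\,\|f-\mathcal T_Nz\|+\|Wz\|:z\in\mathbb C^N\},\qquad\text{condition number}\le\sqrt{2/\epsilon}.\tag{1.2}$$

The main work is to decide when this happens for the principal example of [1], the Fourier basis of $(-1,1)^d$ restricted to a domain $\Omega$. Let the frequencies $k$ fill the cube $|k|\le n$, and let

$$W=\operatorname{diag}\big(w(|k|/n)\big),\qquad \ell=\int_0^1\log\frac1{w(t)}\,dt,$$

where $w:[0,1]\to[0,1]$ is nondecreasing. Thus $e^{-\ell}$ is the geometric mean of $w$. We prove three results.

1. If $\Omega$ is Lipschitz, then (1.2) holds for every $n$ once $\log(1/\sqrt\epsilon)\ge\ell+C(1+\sqrt{\ell\ell_1})$. Here $\ell_1=\ell+\log w(1)\le\ell$ and $C$ depends only on $\Omega$ (Theorem 4.4).
2. If $\Omega$ is $C^1$, then (1.2) holds for all $n\ge n_0(\Omega,w)$ once $\log(1/\sqrt\epsilon)\ge\ell+C_0(1+\ell)^{1/3}$. Here $C_0$ is absolute (Theorem 5.3).
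3. If $\Omega$ is Lipschitz and any method, linear or not, has the error bound in (1.2) and Lipschitz constant $\kappa\ge1$ for infinitely many $n$, then $\ell<\infty$ and $\log\kappa\ge\ell-C_0(1+\ell)^{1/3}$ (Theorem 5.4).

For $C^1$ domains and large $n$, the constant $\sqrt\epsilon$ in (1.1) may therefore be replaced by any such weight with essentially the same geometric mean, and by none with a substantially smaller one. For instance, if $z$ occupies only the frequencies $|k|\le n/\gamma$, then $\sqrt\epsilon$ improves to $\epsilon^{\gamma/2-o(1)}$, and this exponent is optimal.

Since $\ell$ can be finite when $w$ vanishes to infinite order at zero, the limiting accuracy can also be removed altogether (Corollary 6.1). As in [1], conditioning refers to perturbations of the data. Errors in the Gram matrix are treated in §6.3.

### 1.4 Relation to existing work

The sequel [2] replaces $\sqrt\epsilon$ by $\epsilon$, with a bounded condition number, by oversampling. The penalty remains a multiple of $\|z\|$, and the amount of oversampling must be determined frame by frame. Later work gives nonlinear thresholding rules with bounded coefficients [7], linear oversampling for polynomial frames from equispaced samples [8], and a theory of rounding and random sampling [11]. These results also retain an accuracy level set by the threshold.

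Weights have been used before. Lyon [14] corrects an SVD-based Fourier continuation in the small singular directions so as to reduce a Sobolev norm, and our correction follows that idea. Coppé and Huybrechs [10] and Zhao, Wang, Yagola and Li [18] use weighted truncated SVDs to obtain decaying coefficients. The error bound in [18, Theorem 1] has the form $C(N^{-s}+\epsilon)$. The Hilbert space arguments of §3 are close to those used in reduced-model data assimilation [9, 15].

For the classical Fourier coefficients on an interval, stable root-exponential recovery by polynomials is known [4], as is a matching barrier [5]. To our knowledge, the relation between the weights and the optimal condition number is new, even for $d=1$.

The proofs use several classical tools: outer functions and the logarithmic integral [13], approximation of functions analytic in a strip [6], and Ehrenpreis cutoffs [12, §1.3–1.4]. First-order filters in exponentially weighted norms, as in Lemma 4.1, also appear in work on sparse Fourier sums [17].

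## 2 Preliminaries

### 2.1 Truncated SVD projections

Frames are assumed linearly independent, as in [1]. We abbreviate $T=\mathcal T_N$, $G=G_N$, $P=\mathcal P_N^\epsilon$ and $P^\perp=I-P$. Let $Gv_j=\sigma_jv_j$ with $v_j$ orthonormal. Let $G^\epsilon$ be obtained from $G$ by setting the $\sigma_j\le\epsilon$ to zero, and let $\Pi$ be the orthogonal projection onto the corresponding $v_j$.

The elements $Tv_j/\sqrt{\sigma_j}$ are orthonormal, and $P$ projects onto the span of those with $\sigma_j>\epsilon$. It follows that

$$P=T(G^\epsilon)^\dagger T^*,\qquad P^\perp T=T\Pi,\qquad\|T(G^\epsilon)^\dagger\|\le1/\sqrt\epsilon,\qquad\|T^*P^\perp\|\le\sqrt\epsilon.\tag{2.1}$$

### 2.2 Fourier frames and weight profiles

In §§4–6, $\Omega$ is a Lipschitz domain with closure in $(-1,1)^d$, $\mathrm H=L^2(\Omega)$, and $\phi_k(x)=2^{-d/2}e^{i\pi k\cdot x}$ for $k\in\mathbb Z^d$. For vectors in $\mathbb R^d$, $|\cdot|$ is the maximum norm. The index set is any set with

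$$\{|k|<n\}\subseteq I_N\subseteq\{|k|\le n\}.$$

We identify $z$ with the trigonometric polynomial $u=\sum z_k\phi_k$ on $\mathbb T=(\mathbb R/2\mathbb Z)^d$. With subscripts denoting the domain of an $L^2$ norm, $\|u\|_{\mathbb T}=\|z\|$ and $\|u\|_\Omega=\|Tz\|$.

A *profile* is a nondecreasing function $w:[0,1]\to[0,1]$. We write $L=\log(1/w)$ and define $\ell=\ell(w)$ and $W$ as in §1.3. Monotonicity gives

$$L(t)\le\ell/t,\qquad0<t\le1.\tag{2.2}$$

For $u$ of degree at most $n$, put

$$E_w(u)=\|u\|_\Omega+\|Wu\|_{\mathbb T}.$$

Constants $C,c>0$ depend only on $\Omega$, and $C_0$ is absolute. All may change from line to line.

We use two standard facts. The first is the *cone condition*. The domain $\Omega$ is a finite union of open sets $U$, each with a closed convex cone $\Gamma$ having nonempty interior, such that $x+y\in\Omega$ whenever $x\in U$, $y\in\Gamma$ and $|y|<s_0$. Here $s_0>0$ depends only on $\Omega$. The second is that

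$$\|u\|_{\mathbb T}\le Ce^{Cr}\|u\|_\Omega\quad\text{for $u$ of degree at most $r$}.\tag{2.3}$$

This is Turán's inequality (see [16]), applied in each variable on a cube contained in $\Omega$.

## 3 Weighted corrections of the truncated SVD projection

In this section the frame is arbitrary and $W$ is any $N\times N$ matrix. Given $y\in\mathbb C^N$, let $x^\epsilon=(G^\epsilon)^\dagger y$ and define

$$z^*=\operatorname*{argmin}_{z\in\mathbb C^N}\ \|Tx^\epsilon-PTz\|^2+\|Wz\|^2,\qquad x=x^\epsilon+\Pi z^*.\tag{3.1}$$

Equivalently, $(G^\epsilon+W^*W)z^*=G^\epsilon x^\epsilon$, so only $G$, $W$ and $y$ are needed. For $y=T^*f$ we set $\mathcal P_N^{\epsilon,W}f=Tx$.

Let $\mu=\mu(\epsilon,W)$ be the least constant, possibly infinite, such that

$$\|P^\perp Tz\|\le\mu\big(\|PTz\|^2+\|Wz\|^2\big)^{1/2},\qquad z\in\mathbb C^N.\tag{3.2}$$

**Theorem 3.1.** *If $\mu<\infty$, then $z^*$ is unique and*

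$$\|f-\mathcal P_N^{\epsilon,W}f\|\le\inf\big\{\sqrt{1+\mu^2}\,\|f-Tz\|+\mu\|Wz\|:z\in\mathbb C^N\big\}.$$

*The linear map $y\mapsto Tx$ has norm at most $\sqrt{(1+\mu^2)/\epsilon}$. If the smallest singular value $w_{\min}$ of $W$ is positive, then for $y=T^*f$,*

$$\|x\|\le(\epsilon^{-1/2}+w_{\min}^{-1})\inf\{\|f-Tz\|+\|Wz\|:z\in\mathbb C^N\}.$$

*Proof.* By (3.2) and linear independence, the map $v\mapsto(PTv,Wv)$ is injective. This gives uniqueness.

Let $h=f-Tz$ and $v=z^*-z$. Then $(PTv,Wv)$ is the orthogonal projection of $(Ph,-Wz)$ onto the range of this map. Since $f-Tx=P^\perp h-P^\perp Tv$,

$$\|f-Tx\|\le\|P^\perp h\|+\mu(\|Ph\|+\|Wz\|)\le\sqrt{1+\mu^2}\,\|h\|+\mu\|Wz\|.$$

For arbitrary $y$, the pair $(PTz^*,Wz^*)$ is the projection of $(Tx^\epsilon,0)$. Hence

$$\|Tx\|^2=\|Tx^\epsilon\|^2+\|P^\perp Tz^*\|^2\le(1+\mu^2)\|y\|^2/\epsilon.$$

Finally, $\Pi(x-z^*)=0$, so $\sqrt\epsilon\|x-z^*\|\le\|Tx^\epsilon-PTz^*\|$. By minimality, this last norm and $\|Wz^*\|$ are both at most $\|f-Tz\|+\|Wz\|$ for every $z$. ∎

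If $W=aI$, then $\Pi z^*=0$ and $\mu\le\sqrt\epsilon/a$. The method reduces to $\mathcal P_N^\epsilon$, and letting $a\to\infty$ recovers (1.1) with its constants.

Next we compare (3.1) with all other methods. For $\kappa,\beta\ge1$, a *$(\kappa,\beta)$-method for $W$* is a $\kappa$-Lipschitz map $\mathcal R:\mathbb C^N\to\mathrm H$ such that

$$\|f-\mathcal R(T^*f)\|\le\beta(\|f-Tz\|+\|Wz\|)\qquad\text{for all }f\in\mathrm H,\ z\in\mathbb C^N.$$

**Theorem 3.2.** *If a $(\kappa,\beta)$-method for $W$ exists, then*

$$\|f\|\le\kappa\|T^*f\|+\beta(\|f-Tz\|+\|Wz\|)\qquad\text{for all }f,z,\tag{3.3}$$

*and $\mu(1/(4\kappa^2),W)\le2\sqrt2\,\beta$.*

*Proof.* Taking $f=0$ and $z=0$ shows that $\mathcal R(0)=0$, and (3.3) follows. Now let $\epsilon=1/(4\kappa^2)$ and $f=P^\perp Tz$. By (2.1), $\kappa\|T^*f\|\le\|f\|/2$. Thus $\|P^\perp Tz\|\le2\beta(\|PTz\|+\|Wz\|)$. ∎

It remains to estimate $\mu$, for which we use the following criterion.

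**Lemma 3.3.** *Suppose that for every $z\in\mathbb C^N$ there is $v\in\mathbb C^N$ with*

$$\|Tz-Tv\|+\sqrt\epsilon\|v\|\le\tfrac13(\|Tz\|+\|Wz\|).$$

*Then $\mu\le1$, and so (1.2) holds.*

*Proof.* By (1.1), $\|P^\perp Tz\|\le\frac13(\|P^\perp Tz\|+\|PTz\|+\|Wz\|)$. Rearranging gives (3.2) with constant $1/\sqrt2$. ∎

## 4 Fourier frames on Lipschitz domains

Lemma 3.3 asks us to replace a trigonometric polynomial, possibly very large outside $\Omega$, by one of moderate size that is close to it on $\Omega$. We first control its derivatives on $\Omega$ and then cut it off.

### 4.1 A Markov inequality

**Lemma 4.1.** *Let $w$ be a profile with $\ell<\infty$, and let $0<m\le n$ be real. If $u$ has degree at most $m$, then for every multi-index $\alpha$,*

$$\|\partial^\alpha u\|_\Omega\le C(Cm)^{|\alpha|}e^{Cn\ell/m}E_w(u).$$

*Proof.* **Step 1: bounding the profile.** Put $r=\sqrt{n\ell}$. By (2.2), the part of $u$ with $|k|>r$ has norm at most $e^rE_w(u)$ on $\mathbb T$. The remaining part therefore has norm at most $2e^rE_w(u)$ on $\Omega$. By (2.3),

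$$\|u\|_{\mathbb T}\le Ce^ME_w(u),\qquad M=C\sqrt{n\ell}.$$

Replacing $w$ by $\max\{w,e^{-M}\}$ increases $E_w(u)$ by at most a constant factor. We may thus assume that $L\le M$ and $\int L\le\ell$. If $M=0$ the lemma is Bernstein's inequality, so let $M>0$.

**Step 2: a weighted norm.** Fix $U,\Gamma$ from the cone condition. Put $a=M/s_0$ and

$$\rho(x)=\sup\{e^{-a|y|}:y\in\Gamma,\ x-y\in U+2\mathbb Z^d\},\qquad\|u\|_\rho=\|\rho u\|_{\mathbb T}.$$

Then $\rho\le1$, $\rho=1$ on $U$, and $\rho\le e^{-M}$ on $\mathbb T\setminus\Omega$. Hence $\|u\|_U\le\|u\|_\rho\le E_w(u)$.

Let $\xi\in\Gamma$ with $|\xi|=1$, and write $\partial=\xi\cdot\nabla$. For $s\ge0$, convexity of $\Gamma$ gives $\rho(x+s\xi)\ge e^{-as}\rho(x)$, and so $\|u(\cdot+s\xi)\|_\rho\le e^{as}\|u\|_\rho$. Differentiating at $s=0$ yields $\operatorname{Re}\langle\partial u,u\rangle_\rho\le a\|u\|_\rho^2$. Consequently

$$\|\partial u\|_\rho\le\|(\partial-b)u\|_\rho\qquad\text{for }b\ge2a.$$

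That is, $\partial(\partial-b)^{-1}$ is a contraction on trigonometric polynomials in the norm $\|\cdot\|_\rho$.

**Step 3: a filter.** For $1\le j\le J=\lfloor M\rfloor$, let $t_j$ be the length of $\{t:L(t)\ge j\}$. Put

$$b_j=2a+3\pi d\,nt_j,\qquad R_j=\prod_{i\le j}\partial(\partial-b_i)^{-1},\qquad R_0=I.$$

Since $\sum t_j\le\ell$, we have

$$S:=\sum_jb_j\le2M^2/s_0+3\pi d\,n\ell\le Cn\ell.$$

On the mode $k$, each factor has modulus at most one, and the $j$th has modulus at most $1/3$ if $L(|k|/n)\ge j$. Therefore

$$\|R_Ju\|_{\mathbb T}\le3\|Wu\|_{\mathbb T},\qquad\|R_ju\|_\rho\le\|u\|_\rho.\tag{4.1}$$

Let $q_{i,j}$ be the elementary symmetric polynomial of degree $i$ in $-b_1,\dots,-b_j$. For $p\ge1$ set $Y_j(\zeta)=\sum_{i<p}q_{i,j}\zeta^{p-i}$. The recursion $q_{i,j}=q_{i,j-1}-b_jq_{i-1,j-1}$ gives

$$(1-b_j/\zeta)Y_{j-1}(\zeta)=Y_j(\zeta)-b_jq_{p-1,j-1}.$$

Multiply by $\prod_{i\le j}\zeta/(\zeta-b_i)$ and sum over $j$. Since $Y_0(\zeta)=\zeta^p$, we obtain

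$$\partial^p=Y_J(\partial)R_J-\sum_{j=1}^Jb_jq_{p-1,j-1}R_j.$$

Here $|q_{i,J}|\le S^i/i!$ and $\sum_jb_j|q_{p-1,j-1}|=|q_{p,J}|$.

Put $\lambda=\pi dm$, which bounds the symbol of $\partial$ on the modes of $u$, and let $\|u\|_*=\max\{\|u\|_\rho,3\|Wu\|_{\mathbb T}\}$. By (4.1),

$$\|\partial^pu\|_\rho\le\sum_{i=0}^p\frac{S^i}{i!}\lambda^{p-i}\|u\|_*.$$

Also $\|W\partial^pu\|_{\mathbb T}\le\lambda^p\|Wu\|_{\mathbb T}$. Hence $\|\partial^pu\|_*\le\lambda^pe^{S/\lambda}\|u\|_*$.

Apply this in turn to $d$ linearly independent directions in $\Gamma$, and express the coordinate derivatives in terms of them. This proves the estimate on $U$. Summing over the sets $U$ completes the proof. ∎

### 4.2 Stable extension

Let $\Omega_r$ be the $r$-neighbourhood of $\Omega$ in $\mathbb T$.

**Lemma 4.2.** *Let $p\in\mathbb N$, and let $h$ be smooth on $\Omega_r$ with $\|\partial_i^jh\|_{\Omega_r}\le K\lambda^j$ for $1\le i\le d$ and $0\le j\le p$. If $m\ge\lambda+2p/r$, there is a trigonometric polynomial $v$ with frequencies $|k|<m$ such that*

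$$\|v\|_{\mathbb T}\le K,\qquad\|h-v\|_\Omega\le\sqrt d\,\pi^{-p}K.$$

*Proof.* Convolve the indicator of $\Omega_{r/2}$ $p$ times with the uniform probability measure on $\{|y|\le r/(2p)\}$. The resulting function $\chi$ equals one on $\Omega$, vanishes outside $\Omega_r$, and satisfies $|\partial_i^j\chi|\le(2p/r)^j$ for $j\le p$. By Leibniz's rule, $\|\partial_i^p(\chi h)\|_{\mathbb T}\le Km^p$. Take $v$ to be the Fourier sum of $\chi h$ over $|k|<m$. ∎

**Proposition 4.3.** *Let $\ell(w)<\infty$ and $\delta,\eta\in(0,1]$. For every $u$ with frequencies in $I_N$ there is $v$ with frequencies in $I_N$ such that*

$$\|u-v\|_\Omega\le\delta E_w(u),\qquad\|v\|_{\mathbb T}\le C\delta^{-\eta}e^{C\ell/\eta}E_w(u).$$

*Proof.* Let $m=c\eta n$, with $c<1$ chosen below. Write $u=u_1+u_2$, where $u_1$ contains the modes $|k|\le m$. By (2.2),

$$\|u_2\|_{\mathbb T}\le e^{n\ell/m}E_w(u),\qquad E_w(u_1)\le2e^{n\ell/m}E_w(u).$$

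Lemma 4.1 gives $\|\partial^\alpha u_1\|_\Omega\le K(C_1m)^{|\alpha|}$ with $K=Ce^{Cn\ell/m}E_w(u)$. Taylor expansion then yields

$$\|\partial_i^ju_1(\cdot+y)\|_\Omega\le K(C_1m)^je^{C_1dm|y|}.$$

For every $r>0$ and $x\in\Omega_r$, a fixed proportion of the cube $|y|\le2r$ satisfies $x-y\in\Omega+2\mathbb Z^d$. This follows from the cone condition for bounded $r$, and from periodicity for large $r$. Averaging the square of the last estimate over this cube gives

$$\|\partial_i^ju_1\|_{\Omega_r}\le CK(C_1m)^je^{2C_1dmr}.$$

Take $r=4p/n$ and $c=1/(80C_1d)$, where we may assume $C_1\ge1$. Then $C_1m+2p/r\le n$ and $2C_1dmr=\eta p/10$. Since $e^{11/10}<\pi$, Lemma 4.2 provides $v_1$ with frequencies $|k|<n$ such that

$$\|v_1\|_{\mathbb T}\le CKe^{\eta p/10},\qquad\|u_1-v_1\|_\Omega\le CKe^{-p}.$$

Choose $p=\lceil\log(1/\delta)+C\ell/\eta+C\rceil$ with $C$ large enough, and put $v=v_1+u_2$. ∎

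### 4.3 Analysis of the weighted projection

**Theorem 4.4.** *Let $\Omega$ be Lipschitz, let $w$ be a profile with $\ell<\infty$, and put $\ell_1=\ell+\log w(1)$. There is a constant $C$, depending only on $\Omega$, such that $\mu\le1$ and (1.2) holds for every $n$ whenever*

$$\log(1/\sqrt\epsilon)\ge\ell+C\big(1+\sqrt{\ell\ell_1}\big).$$

*Proof.* The profile $w_1=w/w(1)$ has $\ell(w_1)=\ell_1$ and $E_{w_1}\le E_w/w(1)$. Apply Proposition 4.3 to $w_1$ with $\delta=w(1)/6$. This gives $\|u-v\|_\Omega\le E_w(u)/6$ and

$$\|v\|_{\mathbb T}\le C\exp(\ell+\eta\ell+C\ell_1/\eta)\,E_w(u).$$

Take $\eta=\sqrt{\ell_1/\ell}$ if $\ell_1>0$, and $\eta=1/(1+\ell)$ otherwise. Then $\sqrt\epsilon\|v\|_{\mathbb T}\le E_w(u)/6$, and Lemma 3.3 applies. ∎

## 5 The sharp condition number

When $\ell_1$ is comparable to $\ell$, Theorem 4.4 loses a constant factor in the exponent. We now remove this loss for $C^1$ domains and prove the matching lower bound. Throughout this section $\theta=1/24$.

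### 5.1 One-sided filters

**Lemma 5.1.** *Let $w$ be a continuous, positive profile and put $K=\exp(\ell+C_0(1+\ell)^{1/3})$, with $C_0$ sufficiently large. For each Euclidean unit vector $\nu$ there is a continuous $g$, compactly supported in $\{y\cdot\nu>0\}$, such that $F(\omega)=\int g(y)e^{i\omega\cdot y}dy$ satisfies*

$$|1-F|<Kw(|\omega|)\ \text{ if }|\omega|\le1,\qquad|F|<\theta\ \text{ if }|\omega|\ge1,\qquad|F|<\theta w(0)\ \text{ if }|\omega|=1.\tag{5.1}$$

*Proof.* Extend $w$ by $w(1)$ to $t>1$, and put $r=(1+\ell)/(2+\ell)$. Then $\ell/r\le\ell+1$. By (2.2) we may assume that $Kw(t)\ge4$ for $t\ge r$.

We first solve (5.1) on a single line $\omega(s)=\omega_0+s\nu$, where $\omega_0\perp\nu$. If the line misses $\{|\omega|<r\}$, take $F=0$. Otherwise let $J=[s_-,s_+]=\{s:|\omega(s)|\le r\}$.

**Step 1: harmonic measure.** The map

$$\zeta=\frac1\pi\log\frac{s-s_+}{s-s_-}$$

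sends the upper half-plane to the strip $0<\operatorname{Im}\zeta<1$. It sends the interior of $J$ to the top side and $\mathbb R\setminus J$ to the bottom side. Let $V$ be the bounded harmonic function with boundary values $L(|\omega(s)|)$ on the top and zero on the bottom.

For $a<1$, consider the interval $J_a=\{s:|\omega(s)|\le ar\}$. Some signed coordinate $\pm\omega_i$ equals $r$ at $s_+$. The function $r\mp\omega_i(s)$ is proportional to $s_+-s$, and on $J_a$ it lies between $(1-a)r$ and $(1+a)r$. The same holds at $s_-$. Hence the image of $J_a$ has length at most $\frac2\pi\log\frac{1+a}{1-a}$.

At height $\tau$, the Poisson kernel of the top side is $\sin\pi\tau/(2\cosh\pi x+2\cos\pi\tau)$. It is even and decreasing in $|x|$, with total mass $\tau$. Integrating over a centred interval, we find that the harmonic measure of $J_a$ at height $\tau$ is at most

$$\frac2\pi\arctan\Big(a\tan\frac{\pi\tau}2\Big)\le\frac{2a}\pi\tan\frac{\pi\tau}2.$$

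For $a\ge1$ the right-hand side bounds the harmonic measure of all of $J$.

Let $t_\lambda$ be the length of $\{L>\lambda\}$, so that $\int_0^\infty t_\lambda\,d\lambda=\ell$. The boundary values of $V$ exceed $\lambda$ only where $|\omega(s)|\le t_\lambda$. Taking $a=t_\lambda/r$ and integrating in $\lambda$ gives

$$0\le V(\zeta)\le M:=(\ell+1)\frac2\pi\tan\frac{\pi\tau}2,\qquad0\le\operatorname{Im}\zeta\le\tau.$$

**Step 2: approximating an outer function.** Extend $V$ by odd reflection, and let $\Psi$ be analytic on $|\operatorname{Im}\zeta|<1$ with $|\Psi|=e^V$. Put $\tau=\frac12(1+\ell)^{-1/3}$ and define $\sigma$ by $2e^{M-\sigma\tau}=\theta/2$. Since $\tan x/x\le1+x^2$ for $0<x\le\pi/4$,

$$\sigma+1/\tau\le\ell+C_0(1+\ell)^{1/3}.$$

The function

$$q(\zeta)=\int_{\mathbb R}\Psi(x)\,\frac{\sin\sigma(x-\zeta)}{\pi(x-\zeta)}\,\frac{\sin((x-\zeta)/\tau)}{(x-\zeta)/\tau}\,dx$$

is entire, of exponential type at most $\sigma+1/\tau$. For real $\zeta$, split the first sine into exponentials and move the contours to $\operatorname{Im}x=\pm\tau$. The residue at $x=\zeta$ contributes $\Psi(\zeta)$, and so

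$$|q(\zeta)-\Psi(\zeta)|\le\frac{e^{M-\sigma\tau}}{\pi}\int_{\mathbb R}\frac{\tau\cosh1}{x^2+\tau^2}\,dx\le\theta/2.$$

Thus $|q|\le2$ on $\mathbb R$. By Phragmén–Lindelöf, $|q|\le2e^{\sigma+1/\tau}$ on the strip.

As a function of $s$, $F_0=1-q/\Psi$ is bounded and analytic in the upper half-plane. After enlarging the constant in $K$, its boundary values satisfy, almost everywhere,

$$|1-F_0|\le\tfrac12Kw(|\omega(s)|)\ \text{ on }\mathbb R,\qquad|F_0|\le\theta/2\ \text{ off }J.$$

**Step 3: smoothing.** Convolve $F_0$ with a smooth probability density of small support. The result $F_1$ is again bounded and analytic, and has a bounded derivative on $\mathbb R$. It satisfies $|1-F_1|\le\frac23Kw$ everywhere, and $|F_1|\le\theta/2$ where $|\omega(s)|\ge r':=(1+r)/2$.

Let $s_1,s_2$ be the two points with $|\omega(s)|=1$. Multiply $F_1$ by

$$\frac{s-s_1}{s-s_1+ih}\cdot\frac{s-s_2}{s-s_2+ih}\cdot\frac1{1-ihs}.$$

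This factor has modulus at most one in the closed upper half-plane and vanishes at $s_1,s_2$. As $h\downarrow0$, it tends to one uniformly where $|\omega(s)|\le r'$. For small $h$, the product $F$ therefore satisfies (5.1) on the line.

Moreover, $F$ lies in the Hardy space $H^2$ and $F'\in L^2(\mathbb R)$. By the Paley–Wiener theorem, $F(s)=\int_0^\infty g(y)e^{isy}dy$ with $(1+y)g\in L^2$, so $g\in L^1$.

**Step 4: joining the lines.** The pairs $(\omega,F)$ satisfying (5.1) form an open set, which is convex in $F$ for each $\omega$. The solution constructed for one line tends to zero at infinity. Hence it also works on all nearby parallel lines.

By compactness we can combine finitely many solutions as $F(\omega_0+s\nu)=\sum_j\psi_j(\omega_0)F_j(s)$. Here the $\psi_j\ge0$ are smooth and compactly supported, $\sum\psi_j\le1$, and equality holds on the projection of $\{|\omega|\le1\}$ onto $\nu^\perp$. Then $F$ satisfies (5.1) everywhere, and it is the transform of an $L^1$ function supported in $\{y\cdot\nu\ge0\}$.

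Since $F$ is continuous and vanishes at infinity, (5.1) holds with a uniform margin. Approximation in $L^1$ now gives the required $g$. ∎

### 5.2 The upper bound

**Proposition 5.2.** *Let $\Omega$ be $C^1$, and let $w$ and $K$ be as in Lemma 5.1. For all sufficiently large $n$, and every $u$ with frequencies in $I_N$, there is $v$ with frequencies in $I_N$ such that*

$$\|u-v\|_\Omega\le\theta E_w(u),\qquad\|v\|_{\mathbb T}\le2KE_w(u).$$

*Proof.* Write $a(D)$ for the multiplier $\phi_k\mapsto a(k/n)\phi_k$ on $L^2(\mathbb T)$. For $F,g$ as in Lemma 5.1,

$$F(D)h(x)=\int g(y)\,h\Big(x+\frac y{\pi n}\Big)dy.$$

At a boundary point choose $\nu$ to be the inward normal. Since $\Omega$ is $C^1$, the point has a neighbourhood $U$ such that $x+y/(\pi n)\in\Omega$ for $x\in U\cap\Omega$, $y\in\operatorname{supp}g$ and large $n$. Points off the boundary have such a neighbourhood for any $\nu$.

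Cover $\mathbb T$ by finitely many of these sets $U_j$, with associated filters $F_j$. Choose smooth real $\chi_j$ supported in $U_j$ with $\sum\chi_j^2=1$, and put

$$\mathcal F=\sum_j\chi_jF_j(D)\chi_j.$$

For large $n$, if $h$ vanishes on $\Omega$ then so does $\mathcal Fh$.

If $a$ is bounded and uniformly continuous, expanding $\chi_j$ in its absolutely convergent Fourier series shows that $\|[a(D),\chi_j]\|\to0$. Also, $\|\sum\chi_jA_j\chi_j\|\le\max\|A_j\|$ for any operators $A_j$. Hence, for bounded uniformly continuous $a$ and $b$,

$$\limsup_{n\to\infty}\|a(D)\mathcal Fb(D)\|\le\max_j\sup|aF_jb|.\tag{5.2}$$

The same holds with $I-\mathcal F$ and $1-F_j$ in place of $\mathcal F$ and $F_j$.

Let $S$ be the Fourier projection onto $I_N$. Choose continuous $a,b$ with values in $[0,1]$, equal to one on $\{|\omega|\ge1\}$ and $\{|\omega|\le1\}$ respectively, and supported sufficiently near these sets. Then

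$$I-S=(I-S)a(D),\qquad S=b(D)S,\qquad u=(b/w)(D)Wu,$$

where $w$ stands for $w(|\omega|)$. By (5.1) and (5.2), for large $n$,

$$\|(I-S)\mathcal F\|\le\theta,\qquad\|(I-S)\mathcal FS\|\le\theta w(0),\qquad\|(I-\mathcal F)u\|_{\mathbb T}\le K\|Wu\|_{\mathbb T}.$$

In addition, $\|\mathcal F\|\le2K$.

Set $v=u-S\mathcal F(u-1_\Omega u)$. Since $\mathcal F(u-1_\Omega u)$ vanishes on $\Omega$,

$$\|u-v\|_\Omega\le\|(I-S)\mathcal F(u-1_\Omega u)\|_{\mathbb T}\le\theta w(0)\|u\|_{\mathbb T}+\theta\|u\|_\Omega\le\theta E_w(u).$$

The bound on $v$ follows from $v=S(I-\mathcal F)u+S\mathcal F(1_\Omega u)$. ∎

**Theorem 5.3.** *Let $\Omega$ be $C^1$ and let $w$ be any profile with $\ell<\infty$. There is $n_0=n_0(\Omega,w)$ such that $\mu\le1$ and (1.2) holds whenever $n\ge n_0$ and*

$$\log(1/\sqrt\epsilon)\ge\ell+C_0(1+\ell)^{1/3}.$$

*The constant $C_0$ is independent of $d$, $\Omega$ and $w$.*

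*Proof.* We use Proposition 4.3 on the lowest frequencies to reduce to a positive profile. Let $0<t_0<1/2$, $m=\lfloor t_0n\rfloor$ and $\ell_0=\frac2{t_0}\int_0^{t_0}L$. Let $u_1$ be the part of $u$ with $|k|\le m$, and write $E=E_w(u)$.

For large $n$, the profile $w'(t)=w(tm/n)$ has $L(m/n)\le\ell(w')\le\ell_0$. Hence $E_w(u_1)\le2e^{\ell_0}E$. Apply Proposition 4.3 with $m$ and $w'$ in place of $n$ and $w$, and with $\eta=1$ and $\delta=\theta e^{-\ell_0}/2$. This gives $v_1$ of degree at most $m$ with

$$\|u_1-v_1\|_\Omega\le\theta E,\qquad\|v_1\|_{\mathbb T}\le e^{M_0}E,\qquad M_0=C(1+\ell_0)\ge L(t_0).$$

Since $L$ is integrable, we can fix $t_0$ so small that $t_0M_0\le1$.

The function equal to $M_0$ on $[0,t_0]$ and to $L$ on $(t_0,1]$ is bounded and nonincreasing, with integral at most $\ell+1$. Choose a continuous nonincreasing majorant $\hat L$ with integral at most $\ell+2$, and let $\hat w=e^{-\hat L}$. Then $u'=v_1+u-u_1$ satisfies $E_{\hat w}(u')\le3E$.

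Proposition 5.2, applied to $u'$ and $\hat w$, gives $v$ with

$$\|u-v\|_\Omega\le4\theta E=E/6,\qquad\|v\|_{\mathbb T}\le6\exp\big(\ell+2+C_0(3+\ell)^{1/3}\big)E.$$

The result follows from Lemma 3.3 after enlarging $C_0$. ∎

### 5.3 Impossibility of better conditioning

**Theorem 5.4.** *Let $\Omega$ be Lipschitz, let $w$ be any profile, and fix $\kappa,\beta\ge1$. If a $(\kappa,\beta)$-method for $W$ exists for infinitely many $n$, then $\ell<\infty$ and*

$$\log\kappa\ge\ell-C_0\beta^2(1+\ell)^{1/3}.$$

*Proof.* The hypothesis persists if $w$ is increased. Moreover, $\ell(w)$ is a limit of values $\ell(\hat w)$ with $\hat w\ge w$ a continuous, positive profile. We may therefore assume that $w$ has these properties.

**Step 1: reduction to a half-line.** Choose a point $x_0$ at which $\partial\Omega$ is differentiable. Let $\nu$ be the inward normal there and $\mathbb H=\{y\cdot\nu>0\}$. The indicators of $\pi n(\Omega-x_0)$ converge almost everywhere to that of $\mathbb H$.

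Let $h\in C_c^\infty(\mathbb H)$, and let $u$ have unitary Fourier transform $\hat u\in C_c^\infty((-1,1)^d)$. For large $n$, the function $(\pi n)^{d/2}h(\pi n(x-x_0))$ is supported in $\Omega$. Its inner product with $\phi_k$ has modulus $n^{-d/2}|\hat h(k/n)|$. The periodization of $(\pi n)^{d/2}u(\pi n(x-x_0))$ has frequencies in $I_N$, with coefficients of modulus $n^{-d/2}|\hat u(k/n)|$.

Insert these two functions in (3.3) and let $n\to\infty$. The sums are Riemann sums, and we obtain

$$\|h\|\le\kappa\|\hat h\|_{[-1,1]^d}+\beta\big(\|h-u\|_{\mathbb H}+\|w\hat u\|\big).$$

By density this holds for all $h\in L^2(\mathbb H)$ and all $u\in L^2(\mathbb R^d)$ with spectrum in $[-1,1]^d$.

Now take $h$ and $u$ to be functions of $y\cdot\nu$, multiplied by a common unit-norm function on $\nu^\perp$ whose spectrum shrinks to the origin. After a dilation and another use of density, we obtain the same inequality with $d=1$ and $\mathbb H=(0,\infty)$.

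We restate it on the Fourier side. Let $U$ be bounded and analytic on $\mathbb C\setminus[-1,1]$ and $O(1/s)$ at infinity. Its boundary values $U_\pm$ from above and below lie in the Hardy spaces $H^2_\pm$. Their difference is the transform of a function $u$ with spectrum in $[-1,1]$, and $U_+$ is the transform of $1_{(0,\infty)}u$. Thus, for all $F\in H^2_+$,

$$\|F\|\le\kappa\|F\|_{[-1,1]}+\beta\big(\|F-U_+\|+\|w(U_+-U_-)\|\big).\tag{5.3}$$

**Step 2: test functions.** Let $2\le m\le\ell$ and $\eta=m/\ell$. Define

$$\varphi(s)=\frac i\pi\int_{-1}^1\frac{L(|t|)}{t-s}\,dt,\qquad\varphi_0(s)=\frac i\pi\int_{-1}^1\frac{\ell}{t-s}\,dt,$$

$$U=e^{(1-\eta)\varphi}-e^{\varphi},\qquad F=\big(e^{(1-\eta)\varphi_0}-e^{\varphi_0}\big)_+.$$

On $(-1,1)$ we have $\operatorname{Re}\varphi_\pm=\mp L$ and $\operatorname{Re}(\varphi_0)_+=-\ell$. On the rest of the real line both functions are imaginary. Hence

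$$\|F\|_{[-1,1]}\le3e^{m-\ell},\qquad\|w(U_+-U_-)\|\le4\sqrt2,\qquad|F-U_+|\le4\ \text{ on }\mathbb R.$$

The function $L(|t|)-\ell$ is even and has mean zero, and

$$\frac1{t-s}=-\frac1s-\frac t{s^2}+\frac{t^2}{s^2(t-s)}.$$

It follows that $|\varphi-\varphi_0|\le3\ell/|s|^3$, and so $|F-U_+|\le6\ell/|s|^3$, for real $|s|\ge2$. Splitting the integral at $|s|=2(1+\ell)^{1/3}$ gives $\|F-U_+\|\le C_0(1+\ell)^{1/6}$.

For $m\le s\le2m$, the number $|\eta\varphi_0(s)|=\frac m\pi\log\frac{s+1}{s-1}$ lies in $[1/\pi,4/\pi]$. Therefore $|F(s)|\ge0.3$ there, and $\|F\|\ge0.3\sqrt m$. Substituting in (5.3) yields

$$0.3\sqrt m\le3\kappa e^{m-\ell}+C_0\beta(1+\ell)^{1/6}.$$

Take $m$ to be a sufficiently large absolute multiple of $\beta^2(1+\ell)^{1/3}$. If $m\le\ell$, we conclude that $\kappa\ge e^{\ell-m}$. If $m>\ell$, the same conclusion follows from $\kappa\ge1$. ∎

Together, Theorems 4.4 and 5.4 show that, on a Lipschitz domain, a profile can be attained with bounded constants as $n\to\infty$ if and only if $\int_0^1\log(1/w)<\infty$.

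## 6 Discussion and examples

### 6.1 Comparison with the unweighted bound

Let $\Omega$ be Lipschitz and $0<\epsilon\le1$. The profile

$$w(t)=\sqrt\epsilon\,\exp\Big(-\frac{t^{-1/2}}{\log(e/\epsilon)}\Big)$$

has $\ell\le\log(1/\sqrt\epsilon)+2$ and $\ell\ell_1\le3$. Theorem 4.4 therefore applies with threshold $c\epsilon$, for every $n$. Up to constant factors, this keeps the condition number $1/\sqrt\epsilon$ and improves every weight in (1.1). The new weights vanish to infinite order at low frequencies.

Next let $\Omega$ be $C^1$ and fix $\gamma\ge1$. Take $w=\delta$ on $[0,1/\gamma]$ and $w=1$ elsewhere, so that $\ell=\gamma^{-1}\log(1/\delta)$. Theorem 5.3 permits $\delta=\epsilon^{\gamma/2-o(1)}$ as $\epsilon\to0$. For $n\ge n_0(\Omega,\gamma,\epsilon)$ we obtain

$$\|f-\mathcal P_N^{\epsilon,W}f\|\le\sqrt2\,\|f-Tz\|+\epsilon^{\gamma/2-o(1)}\|z\|\quad\text{if $z$ is supported in }|k|\le n/\gamma.$$

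Conversely, any method satisfying such a bound with $\delta\|z\|$ as its last term satisfies the weighted bound for all $z$, with $\beta=2$. Indeed, $\|T\|\le1$, so the remaining modes can be absorbed into the first term. By Theorem 5.4, the exponent $\gamma/2$ cannot be increased for any method with Lipschitz constant $O(1/\sqrt\epsilon)$.

### 6.2 Well-conditioned approximation without a limiting accuracy

**Corollary 6.1.** *Let $\Omega$ be Lipschitz and use the profiles*

$$w_n(t)=\exp\big(-t^{-1/2}-\sqrt n\,1_{[0,\,n^{-1/2}]}(t)\big).$$

*There is a fixed $\epsilon=\epsilon(\Omega)>0$ such that $\mathcal P_N^{\epsilon,W}$ has condition number at most $C$ for all $n$, and for every $s>0$,*

$$\|f-\mathcal P_N^{\epsilon,W}f\|\le C_{s,\Omega}\,n^{-s}\|f\|_{H^s(\Omega)}.$$

*If $f$ is analytic in a neighbourhood of $\overline\Omega$, the error is $O(e^{-a\sqrt n})$ for some $a=a(f,\Omega)>0$.*

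*Proof.* Since $\ell(w_n)=3$, Theorem 4.4 gives (1.2) with $\epsilon$ independent of $n$.

For $f\in H^s(\Omega)$, let $z$ be the truncated Fourier coefficients of a bounded extension to $H^s(\mathbb T)$. Because $w_n(t)\le C_st^s$, both terms in (1.2) are at most $C_{s,\Omega}n^{-s}\|f\|_{H^s(\Omega)}$.

If $f$ is analytic, there are $K,R,r>0$ with $\|\partial_i^jf\|_{\Omega_r}\le K(p/R)^j$ for all $j\le p$. Apply Lemma 4.2 with $m=\sqrt n$ and $p=\lfloor\sqrt n/(1/R+2/r)\rfloor$. The resulting $z$ satisfies $\|f-Tz\|\le\sqrt d\,\pi^{-p}K$ and $\|Wz\|\le Ke^{-\sqrt n}$. ∎

By comparison, the Sobolev estimate in [1] is of order $n^{-s}+\sqrt\epsilon$, with condition number $1/\sqrt\epsilon$.

### 6.3 Errors in the Gram matrix

Very small weights allow large coefficients, as the last bound in Theorem 3.1 indicates. When $G$ is inexact, the weights should therefore be bounded below. The following variant of (3.1) applies to any linearly independent frame.

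**Proposition 6.2.** *Suppose that $\mu(\epsilon,W)\le1$ and that $W$ has smallest singular value $w_{\min}>0$. Let $\tilde G$ be Hermitian with $\|\tilde G-G\|\le\min\{\epsilon/2,\sqrt\epsilon\,w_{\min}\}$. Given $\tilde y\in\mathbb C^N$, let $\tilde z$ minimize*

$$\|(\tilde G+\epsilon I)^{-1/2}(\tilde y-\tilde Gz)\|^2+\|Wz\|^2.$$

*Then, for every $z$,*

$$\|f-T\tilde z\|\le C_0\big(\|f-Tz\|+\|Wz\|+\|\tilde y-T^*f\|/\sqrt\epsilon\big).$$

*Proof.* Put $X=(G+\epsilon I)^{-1/2}$ and $\tilde X=(\tilde G+\epsilon I)^{-1/2}$. The norms $\|Xv\|$ and $\|\tilde Xv\|$ agree within a factor $\sqrt2$. We also have

$$\|XT^*\|\le1,\qquad\|PTv\|\le\sqrt2\|XGv\|,\qquad\|X(\tilde G-G)v\|\le\|Wv\|.$$

With (3.2), these give $\|Tv\|\le C_0(\|\tilde X\tilde Gv\|+\|Wv\|)$.

For $v=\tilde z-z$, the projection argument of Theorem 3.1 bounds the right-hand side by $C_0(\|\tilde X(\tilde y-\tilde Gz)\|+\|Wz\|)$. It remains to insert

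$$\tilde y-\tilde Gz=(\tilde y-T^*f)+T^*(f-Tz)+(G-\tilde G)z.\qquad∎$$

Suppose that the errors in $G$ and $y$ have norm at most $\eta$, and use the step profile of §6.1. On a $C^1$ domain, for large $n$, the hypotheses hold with $\delta=\eta^{\gamma/(\gamma+1)-o(1)}$ as $\eta\to0$. The data term is then at most $\delta$ as well. Thus the limiting accuracy moves from the square root of the working precision at $\gamma=1$ towards the full precision as $\gamma$ grows.

## 7 Conclusions and further research

For any linearly independent frame, a linear correction of the truncated SVD attains, up to constants, every penalty that a Lipschitz method can attain. For Fourier frames and monotone profiles, the cost of a penalty is governed by its geometric mean. The constant weight in (1.1) is therefore one member of a large family of essentially optimal choices, and other members have no limiting accuracy.

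Several questions remain. First, the leading term $\ell$ is established for general profiles only on $C^1$ domains, and we give no estimate of $n_0$. At corners our upper and lower bounds may differ by a constant factor in the exponent. Second, we have not estimated $\mu$ for the augmented and concatenated frames of [1]. Third, our data are inner products, and we have not considered point samples or fast algorithms. For the latter, the structure exploited in the AZ algorithm [3] may be useful.

## References

1. B. Adcock and D. Huybrechs. Frames and numerical approximation. *SIAM Rev.* 61, 2019. arXiv:1612.04464.
2. B. Adcock and D. Huybrechs. Frames and numerical approximation II: generalized sampling. *J. Fourier Anal. Appl.* 26, 2020. arXiv:1802.01950.
3. V. Coppé, D. Huybrechs, R. Matthysen and M. Webb. The AZ algorithm for least squares systems with a known incomplete generalized inverse. *SIAM J. Matrix Anal. Appl.* 41, 2020.
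4. B. Adcock and A. C. Hansen. Stable reconstructions in Hilbert spaces and the resolution of the Gibbs phenomenon. *Appl. Comput. Harmon. Anal.* 32, 2012.
5. B. Adcock, A. C. Hansen and A. Shadrin. A stability barrier for reconstructions from Fourier samples. *SIAM J. Numer. Anal.* 52, 2014.
6. N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.
7. B. Adcock and M. Seifi. Frame approximation with bounded coefficients. arXiv:2001.00983.
8. B. Adcock and A. Shadrin. Fast and stable approximation of analytic functions from equispaced samples via polynomial frames. *Constr. Approx.* 57, 2023.
9. P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Data assimilation in reduced modeling. *SIAM/ASA J. Uncertain. Quantif.* 5, 2017.
10. V. Coppé and D. Huybrechs. On the adaptive spectral approximation of functions using redundant sets and frames. arXiv:2004.11317.
11. A. Herremans and D. Huybrechs. Function approximation in numerically rank-deficient bases. arXiv:2501.07470.
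12. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
13. P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
14. M. Lyon. Sobolev smoothing of SVD-based Fourier continuations. *Appl. Math. Lett.* 25, 2012.
15. Y. Maday, A. T. Patera, J. D. Penn and M. Yano. A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics. *Int. J. Numer. Methods Eng.* 102, 2015.
16. F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 1994.
17. R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.
18. Z. Zhao, Y. Wang, A. G. Yagola and X. Li. Fourier extension based on weighted generalized inverse. arXiv:2501.16096.
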